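# Task-Dependent Terminal Values for Noisy MDPs with Randomly Tilted Rewards: Rates That Improve with the State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much training truncated dynamic programming needs when its terminal value is learned across an $m$-parameter family of tasks. We assume finitely many actions, exact backups, sufficient smoothness in the task, and bounded transition densities with respect to a $d$-dimensional measure. The rewards are perturbed once by a small random affine function of the state. The optimal value function then still has kinks, but we prove that its averages over states have $L_2$-smoothness $(d+3)/2$ in the task. This exponent is sharp. It yields expected loss $O(n^{-(d+3)/m})$ from $n$ solved tasks. From $n$ noisy value labels per stage, the loss is $O(n^{-(d+3)/(d+m+3)})$, provided that the state basis approximates the transition densities well enough. Both exponents increase with $d$. For integer $d\ge1$ and any lookahead shorter than the horizon, both are minimax optimal, the second under Gaussian label noise.

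## 1 Introduction

We consider an agent that must act in many Markov Decision Processes (MDPs) with a long horizon $T$, indexed by a task parameter $\theta$. Truncated Approximate Dynamic Programming (TADP), due to Farahmand et al. (2016), divides the work in two. Offline, it solves some tasks and fits a regression estimate $\bar V$ of the optimal value $V^*_{\theta,t}(x)$. Online, it plans $H$ steps ahead and uses $\bar V$ as the terminal value.

Their analysis also has two parts. Suppose that the state has dimension $d$, the task has dimension $m$, and $V^*$ has $k$ Sobolev derivatives in $(x,\theta)$. Then $n$ labels give a regression error of order $n^{-k/(2k+d+m)}$. An error propagation theorem bounds the loss of the policy linearly in this error.

The value of $k$ is left open. With finitely many actions, $V^*$ typically has a kink where the optimal action changes, which forces $k<3/2$ however smooth the model is. The task stays fixed during an episode, so the transition noise does not act on it. The resulting exponent tends to zero as $d$ grows.

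The planner, however, only uses integrals of $\bar V$ against the transition kernel. We therefore ask: *how smooth is the dependence on the task as the planner sees it, and how much training does that require?*

A simple example suggests the answer. The function $\max\{0,\theta-|y|^2\}$ has a kink in $\theta$ for every $y$. Its integral over $y\in\mathbb R^d$ is a multiple of $\theta_+^{1+d/2}$, which has $L_2$-smoothness $(d+3)/2$. We prove that, with bounded transition densities and a small random affine perturbation of the rewards, nothing worse happens on average. This holds for any number of stages and actions, and it needs no continuity in the state. Under the assumptions of Section 2, the consequences are as follows.

| Training data | Regression rate at $k=3/2$ | Its square | Loss of TADP (Theorem 2) |
|---|---|---|---|
| $n$ noisy labels per stage | $n^{-\frac{3/2}{d+m+3}}$ | $n^{-\frac{3}{d+m+3}}$ | $n^{-\frac{d+3}{d+m+3}}$ |
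| $n$ solved tasks | $n^{-\frac{3}{2m}}$ | $n^{-\frac{3}{m}}$ | $n^{-\frac{d+3}{m}}$ |

Section 3 states the results and proves the upper bounds. Section 4 proves the matching lower bounds. The results concern exponents: our constants are polynomial in $T$, with a degree that depends on the dimensions. They do not cover deterministic dynamics on a continuum, and we do not offer them as an explanation of the vehicle experiments of Farahmand et al.

## 2 Truncated Planning in a Tilted Family of Tasks

The state space $\mathcal X$ is a Borel subset of the unit ball of $\mathbb R^{d_{\mathcal X}}$, and the action set $\mathcal A$ is finite. To avoid boundary terms, tasks lie on the torus $\Theta=(\mathbb R/\mathbb Z)^m$. All model functions are jointly measurable. We write $\Delta_hF(\theta)=F(\theta+he)-F(\theta)$, where $e$ is any coordinate vector. Fix $B\ge1$, $d\ge0$, $\eta\in[0,1]$ and $\sigma\in(0,1]$, and set

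$$s=\frac{d+3}{2},\qquad K=\lfloor s\rfloor+2 .$$

**Assumption 1 (Noisy transitions).** There is a probability measure $\nu$ on $\mathcal X$ that gives mass at most $B\ell^d$ to every ball of positive radius $\ell\ge\eta$. The initial distribution $\rho$ and all transition distributions have densities at most $B$ with respect to $\nu$. We denote the latter by $p_\theta(y|x,a)$.

The uniform measure on a $d$-dimensional cube qualifies with $\eta=0$. So does its discretization, with $\eta$ the grid spacing.

**Assumption 2 (Smoothness in the task).** The $\theta$-derivatives of $p_\theta$ up to order $\max(K,m)$ are continuous in $\theta$ and bounded by $B$. The base rewards satisfy $|r^0|\le B$, $|\Delta_hr^0|\le Bh$ and $|\Delta_h^Kr^0|\le Bh^s$ for all $h>0$.

The reward conditions hold if $r^0$ is uniformly $C^s$ in $\theta$.

**Assumption 3 (Random tilt).** The rewards are

$$r_{\theta,t}(x,a)=r^0_{\theta,t}(x,a)+b_{t,a}+v_{t,a}\cdot x ,$$

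where all entries of $b$ and $v$ are independent and uniform on $[-\sigma,\sigma]$.

The tilt $(b,v)$ is drawn once and shared by all tasks, as in smoothed analysis (Spielman and Teng 2004). All value functions refer to the realized tilt. Algorithm 1 is TADP with exact backups and the convention $\bar V_{T+1}=0$.

> **Algorithm 1** TADP on task $\theta$
>
> **for** $t=1,\dots,T$:
> 1. Set $\tau=\min(t+H,T+1)$ and $\hat V_\tau=\bar V_{\theta,\tau}$.
> 2. Compute $\hat V_{\tau-1},\dots,\hat V_{t+1}$ by Bellman backups in task $\theta$.
> 3. Take an action maximizing $r_{\theta,t}(X_t,a)+\int p_\theta(y|X_t,a)\hat V_{t+1}(y)\,d\nu(y)$.

If $\bar\pi$ is the resulting policy, its loss is

$$\mathcal L=\mathbb E\iint\big(V^*_{\theta,1}-V^{\bar\pi}_{\theta,1}\big)\,d\rho\,d\theta .$$

The expectation is over the tilt and the training data. We consider two kinds of data. In both, each stage is fitted separately, and the design and noise are independent of the tilt.

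**Sampled labels.** For each $t$ we draw $n$ independent pairs $(X_i,\theta_i)\sim\nu\otimes d\theta$. The label $Y_i$ is $V^*_{\theta_i,t}(X_i)$ plus independent centered noise of variance at most one. Choose a finite orthonormal system $(\psi_j)$ in $L_2(\nu)$, with orthogonal projection $\Pi$. We use the series estimator

$$\bar V_{\theta,t}(x)=\frac1n\sum_{i=1}^nY_i\,\kappa_J(\theta-\theta_i)\sum_j\psi_j(X_i)\psi_j(x),\qquad \kappa_J(\theta)=\sum_{\omega\in\mathbb Z^m,\ |\omega|_\infty\le J}e^{2\pi \mathrm i\omega\cdot\theta}. \tag{1}$$

Let $\alpha=\sup_{x,a,\theta}\|(I-\Pi)p_\theta(\cdot|x,a)\|_{L_2(\nu)}$.

**Solved tasks.** We obtain the entire value functions of the $n=J^m$ tasks on the grid $(\zeta+\mathbb Z^m)/J$, where $\zeta$ is uniform on $[0,1)^m$. Let $u$ be the fractional part of $J\theta-\zeta$. Let $(\ell_j)$ be the tensor-product Lagrange basis for the nodes $\{0,\dots,K-1\}^m$. We interpolate:

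$$\bar V_{\theta,t}(x)=\sum_j\ell_j(u)\,V^*_{\theta+(j-u)/J,\,t}(x). \tag{2}$$

Several lines of earlier work concern the same regularity question. The transfer bounds of Barreto et al. (2017) and Modi et al. (2018) are linear in the distance between tasks, which corresponds to a rate of $n^{-1/m}$. They need neither densities nor a tilt. Maran et al. (2024) assume a smooth transition density or a Bellman operator that preserves smoothness. A frozen task coordinate has no density, and maximization over finitely many actions does not preserve its higher smoothness. Norets (2010) proves differentiability of expected values in the parameters when some state variables do not affect the transitions. Feng, Hong, and Nekipelov (2024) differentiate one-stage allocation values under regular-value conditions. Such conditions can fail along a hypersurface of tasks, even after perturbation, and these failures determine our exponent.

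## 3 Theoretical Analysis

We write $A\lesssim A'$ when $A\le C(T/\sigma)^CA'$, with $C$ depending only on $B,d,d_{\mathcal X},m$ and $|\mathcal A|$. For a random function $F(x,a,\theta)$, let $|F|=\max_a|F(\cdot,a,\cdot)|$ and

$$\|F\|_p=\Big(\mathbb E\iint|F|^p\,d\nu\,d\theta\Big)^{1/p}.$$

Let $Q^*_t$ be the optimal action-value function.

**Theorem 1 (Regularity).** *Under Assumptions 1–3, for every $t$, every positive $h\ge\eta$, and every nonrandom measurable $w:\mathcal X\to[-1,1]$,*

$$\|\Delta_h^KQ^*_t\|_2\lesssim h^{(d+3)/2},\qquad \Big\|\Delta_h^K\int wV^*_t\,d\nu\Big\|_2\lesssim h^{(d+3)/2}.$$

Our main results are the following loss bounds and their converse.

**Theorem 2 (Loss).** *Let Assumptions 1–3 hold, and let $H\ge1$.*

*(a) If $J=\lceil n^{1/(d+m+3)}\rceil$ and $J\eta\le1$, then estimator (1) gives $\mathcal L\lesssim n^{-\frac{d+3}{d+m+3}}+\alpha^2$.*

*(b) If $n=J^m$ and $J\eta\le1$, then estimator (2) gives $\mathcal L\lesssim n^{-\frac{d+3}{m}}$.*

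**Theorem 3 (Lower bounds).** *Let $d\ge1$ be an integer and $1\le H<T$. Consider two-action families satisfying Assumptions 1–3 with $d_{\mathcal X}=d$, $\eta=0$ and a sufficiently large $B=B(d,m)$. Below, $c>0$ is independent of $n$ and of the learner.*

*(a) Any learner that builds $\bar V$ from $n$ sampled labels per stage with standard Gaussian noise has $\mathcal L\ge c\,n^{-\frac{d+3}{d+m+3}}$ on some family. For this family, three basis functions give $\alpha=0$.*

*(b) Any learner that builds $\bar V$ from $n$ solved tasks, even adaptively chosen ones, has $\mathcal L\ge c\,n^{-\frac{d+3}{m}}$ on some family.*

*(c) There is a family that is $C^\infty$ in $\theta$ and has the following property. Fix an $n$-dimensional space $\mathcal S\subset L_2(\Theta)$, and translate the family by a uniformly random $\theta_0\in\Theta$. Suppose that $|\bar V|\le M$ and that every map $\theta\mapsto\bar V_{\theta,t}(x)$ lies in $\mathcal S$. Then, averaging also over $\theta_0$, and with $c$ depending on $M$,*

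$$\mathcal L\ge c\,n^{-\frac{d+3}m},\qquad \|\bar V_T-V_T^*\|_2^2\ge c\,n^{-\frac3m}.$$

The size of the state basis does not enter Theorem 2(a). If $\nu$ is uniform on a cube and $p$ is uniformly $C^s$ in $y$, piecewise polynomials on cells of side $1/J$ give $\alpha=O(J^{-s})$. Estimator (1) then has the usual resolution for smoothness $3/2$ in $d+m$ variables, so the faster rate requires no special tuning.

Theorem 3(c) shows that extra smoothness of the model does not help bounded estimators with fixed task features, such as (2). It also separates regression from control. On the same family, the mean squared error of (2) is at least of order $n^{-3/m}$, while its loss is at most of order $n^{-(d+3)/m}$.

Some genericity is necessary in Theorem 1. Without a tilt, the last stage could offer the rewards $0$ and $\sin2\pi\theta_1$ in every state. The kink would then pass unchanged to $Q^*_{T-1}$.

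It is known that an action-gap condition makes the loss smaller than the estimation error (Farahmand 2011). Under a linear margin condition, Hu, Kallus, and Uehara (2021) obtain the square of a pointwise error and the $4/3$ power of an $L_2$ error. Lemma 5 below is a version of this idea, and it accounts for the squaring in our table. The additional $d$ comes from Theorem 1.

Our proof adapts the Fourier method for random projections (Kaufman 1968; Peres and Schlag 2000) and product estimates in the style of Moser (1966). The variance bound for (1) rests on the observation that Monte Carlo integration is insensitive to the state dimension (Rust 1997). The main difficulty is that every maximum is applied to functions made nonsmooth by later maxima. We show that their highest-order differences propagate through a Markov kernel, and that everything else is sublinear in the norm being estimated.

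### Proof of Theorem 1

Let $G_t=Q^*_t-b_t-v_tx$, regarded as a vector in $\mathbb R^{\mathcal A}$. It has the same $\theta$-differences as $Q^*_t$, and it depends only on the tilts after time $t$.

All values are bounded by $V_{\max}=T(B+1+\sqrt{d_{\mathcal X}})$. The Bellman equation gives

$$\sup|\Delta_hQ_t^*|\le Bh(1+V_{\max})+\sup|\Delta_hQ^*_{t+1}|.$$

Hence $|\Delta_h^kG_t|\lesssim\min(h,1)$ for $1\le k\le K$.

Write $\langle\xi\rangle=\max(1,|\xi|)$. In Lemmas 1 and 2, a hat denotes the Fourier transform on $\mathbb R^{\mathcal A}$.

**Lemma 1 (Averaging).** *Let $(b,v)$ be the tilt of one stage. Let $\Phi(y,z)$ be nonrandom, bounded, and zero for $z$ outside a compact subset of $\mathbb R^{\mathcal A}$. For positive $h\in[\eta,1]$,*

$$\mathbb E\Big|\int\Phi(y,b+vy)\,d\nu(y)\Big|^2\lesssim\iint\max\big(\langle\xi\rangle^{-1},h\big)^d\,|\hat\Phi(y,\xi)|^2\,d\xi\,d\nu(y).$$

*Proof.* The density of $b$ is at most $(2\sigma)^{-|\mathcal A|}$. The density of $v$ is at most a constant times that of a matrix with independent $N(0,\sigma^2)$ entries. Apply Plancherel's identity in $b$, and then take the Gaussian expectation. The left side is

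$$\lesssim\iiint e^{-\sigma^2|\xi|^2|y-y'|^2/2}\,|\hat\Phi(y,\xi)|\,|\hat\Phi(y',\xi)|\,d\nu(y)\,d\nu(y')\,d\xi .$$

Bound the product of the last two factors by the mean of their squares. It remains to show that the Gaussian factor has $\nu(dy')$-integral $\lesssim\ell^d$, where $\ell=\max(\langle\xi\rangle^{-1},h)$. This is immediate if $|\xi|\le1$. Otherwise $|\xi|\ell\ge1$, and shells of width $\ell/\sigma\ge\eta$ bound the integral by $\sum_{j\ge0}e^{-j^2/2}B((j+1)\ell/\sigma)^d$. ∎

Let $f(z)=\chi(z)\max_az_a$. Here $\chi$ is a smooth cutoff with unit transition width that equals one near $[-V_{\max},V_{\max}]^{\mathcal A}$. At ties, define $\nabla f$ using the first maximizing action.

**Lemma 2.** *We have $\int|\hat f|^2\lesssim1$, and $\int_{|\xi|\ge\lambda}|\hat f|^2\lesssim\lambda^{-3}$ for $\lambda\ge1$.*

*Proof.* The first bound is Plancherel's identity. For $|u|\le1$, consider $f(z+2u)-2f(z+u)+f(z)$. Within distance $2|u|$ of the hyperplanes $z_a=z_{a'}$ it is $\lesssim|u|$, and this part of its support has volume $\lesssim|u|$. Elsewhere it is $\lesssim|u|^2$. Therefore

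$$\int|e^{\mathrm i\xi\cdot u}-1|^4|\hat f|^2\,d\xi\lesssim|u|^3.$$

Average over $|u|\le1/\lambda$. For $|\xi|\ge\lambda$, the average of the first factor is bounded below by a positive constant. ∎

Summing over dyadic shells, and using $2s=d+3$, we obtain for $h\le1$ and integers $2\le q\le2K$:

$$\int_{|\xi|>1/h}h^2|\xi|^2|\hat f|^2\lesssim h^3,\qquad \int_{|\xi|\le1/h}\langle\xi\rangle^{2q-d}|\hat f|^2\lesssim\begin{cases}h^{2s-2q},&q>s,\\ h^{-1},&q\le s.\end{cases} \tag{3}$$

In the last case we used $1+\log(1/h)\le1/h$.

Call a tuple $(k_1,\dots,k_q)\in\{1,\dots,K\}^q$ *admissible* if $2\le q\le2K$ and $\sum_lk_l\ge K$. For a function $g:\Theta\to\mathbb R^{\mathcal A}$, put $D_1=h$ and $D_k=|\Delta_h^kg|$ for $k\ge2$.

**Lemma 3 (Chain rule).** *Suppose that $g$ has Lipschitz constant $\lesssim1$, and that $p:\Theta\to\mathbb R$ satisfies $|\Delta_h^kp|\le Bh^k$ for $0\le k\le K$. Then*

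$$R(\xi):=\Delta_h^K\big(p\,e^{\mathrm i\xi\cdot g}\big)-p\,e^{\mathrm i\xi\cdot g}\,\mathrm i\xi\cdot\Delta_h^Kg$$

*satisfies $|R(\xi)|\lesssim\sum\langle\xi\rangle^qD_{k_1}\cdots D_{k_q}$, where the sum is over admissible tuples.*

*Proof.* Fix $\theta$ and factor out $e^{\mathrm i\xi\cdot g(\theta)}$. For $0\le j\le K$, Newton's formula gives

$$p(\theta+jhe)=\sum_{k=0}^K\binom jk\Delta_h^kp,\qquad z_j:=\xi\cdot\big(g(\theta+jhe)-g(\theta)\big)=\sum_{k=1}^K\binom jk\,\xi\cdot\Delta_h^kg .$$

Replace $e^{\mathrm iz_j}$ by its Taylor polynomial of degree $K-1$. The error is $\lesssim(|\xi|h)^K$, which is covered by the tuple of $K$ ones.

Now expand the product. Each term is $\Delta_h^{k_0}p\prod_{i=1}^{l}(\xi\cdot\Delta_h^{k_i}g)$ times a polynomial in $j$ of degree $k_0+\dots+k_l$. The $K$-th difference in $j$ removes the term unless this degree is at least $K$. The surviving term with $k_0=0$ and $l=1$ is the one subtracted in $R$. In every other surviving term, bound $\Delta_h^{k_0}p$ using $k_0$ factors $D_1$. This gives an admissible tuple with $q=k_0+l$. ∎

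Fix a direction $e$ and a positive $h_0\in[\eta,1]$. Define

$$N=1+\max_t\sup_{h\ge h_0}h^{-s}\|\Delta_h^KG_t\|_2 .$$

This is finite because $G_t$ is bounded.

**Lemma 4 (Products).** *Let $g=G_t$ and $h\in[h_0,1]$. For every admissible tuple with $q\le s$,*

$$\|D_{k_1}\cdots D_{k_q}\|_2\lesssim N^{d/(d+1)}h^{s+1/2}.$$

*Proof.* Set

$$\beta_l=1+(k_l-1)\frac{s+\frac12-q}{\sum_ik_i-q},\qquad\gamma_l=\frac{\beta_l-1}{s-1}.$$

Then $\sum_l\beta_l=s+\frac12$ and $\sum_l\gamma_l\le(s-\frac32)/(s-1)=d/(d+1)$. By Hölder's inequality, it suffices to show that $\|D_{k_l}\|_{2/\gamma_l}\lesssim N^{\gamma_l}h^{\beta_l}$. This is trivial when $k_l=1$.

Otherwise $1<\beta_l<k_l$, because $K>s+\frac12$. Write $\beta=\beta_l$ and $\gamma=\gamma_l$, and define the finite quantities

$$M_k=\sup_{u\ge h_0}u^{-\beta}\|\Delta_u^kg\|_{2/\gamma}.$$

Interpolating between the $L_2$ bound $Nu^s$ and the uniform bound $\lesssim u$ gives $M_K\lesssim N^\gamma$.

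We descend in $k$ by the argument of Marchaud (1927). If $S$ is the shift by $ue$, then $\Delta_{2u}^k=(S+1)^k\Delta_u^k$. The polynomial $(S+1)^k-2^k$ is divisible by $S-1$, and our norms are shift invariant. Hence

$$M_k\le2^{\beta-k}M_k+CM_{k+1}.$$

For $k\ge k_l>\beta$, the first term can be absorbed on the left. Thus $M_{k_l}\lesssim N^\gamma$. ∎

We now bound $N$. Let $h\in[h_0,1]$, $t<T$ and $g=G_{t+1}$. For fixed $(x,a,\theta)$, define

$$\Phi(y,z)=\Delta_h^K\big[p_\theta(y|x,a)\,f(g(y,\theta)+z)\big]-p_\theta(y|x,a)\,\nabla f(g(y,\theta)+z)\cdot\Delta_h^Kg(y,\theta).$$

Put $S_t(x,a,\theta)=\int\Phi(y,b_{t+1}+v_{t+1}y)\,d\nu(y)$ and $S_T=0$. At $z=b_{t+1}+v_{t+1}y$, the function $f$ returns $V^*_{t+1}$ and its gradient selects the optimal action. The Bellman equation therefore gives

$$\Delta_h^KG_t=\Delta_h^Kr^0_t+S_t+\int p_\theta(y|x,a)\,[\Delta_h^KG_{t+1}]\big(y,\pi^*_{\theta,t+1}(y),\theta\big)\,d\nu(y). \tag{4}$$

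Conditionally on the tilts after time $t+1$, the function $\Phi$ is nonrandom, so Lemma 1 applies. Its transform is $\hat f(\xi)R(\xi)$. We use (3) to bound three contributions to $\|S_t\|_2^2$.

* For $|\xi|>1/h$, the weight in Lemma 1 is $h^d$. The definition of $R$ gives $|R|\lesssim1+h|\xi|\le2h|\xi|$. The contribution is $\lesssim h^{d+3}=h^{2s}$.
* For $|\xi|\le1/h$, the weight is $\langle\xi\rangle^{-d}$ and we use Lemma 3. A tuple with $q>s$ has $\prod_lD_{k_l}\lesssim h^q$. It contributes $\lesssim h^{2q}h^{2s-2q}=h^{2s}$.
* In the same range, a tuple with $q\le s$ contributes $\lesssim N^{2d/(d+1)}h^{2s+1}h^{-1}$, by Lemma 4.

Thus $\|S_t\|_2\lesssim N^{d/(d+1)}h^s$.

Now iterate (4). Under any policy, each later state has density at most $B$, so

$$|\Delta_h^KG_t|(x,\theta)\le TBh^s+|S_t|(x,\theta)+B\sum_{t'>t}\int|S_{t'}|(y,\theta)\,d\nu(y).$$

Together with the trivial bound for $h>1$, this gives $N\lesssim N^{d/(d+1)}$. Hence $N\lesssim1$, uniformly in $h_0$, which proves the first claim.

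For the second claim, take $g=G_t$ and replace $p_\theta(y|x,a)$ by $w(y)$ in $\Phi$. The same estimates bound the resulting term $S$ by $\lesssim h^s$. The remaining linear term has norm at most $\|\Delta_h^KG_t\|_2$. ∎

### Proof of Theorem 2

Write $\delta_\tau=\bar V_\tau-V^*_\tau$ and $(\mathcal PF)(x,a,\theta)=\int p_\theta(y|x,a)F_\theta(y)\,d\nu(y)$.

**Lemma 5 (Error propagation).** *For either estimator, $\mathcal L\lesssim\sum_\tau\|\mathcal P\delta_\tau\|_2^2$.*

*Proof.* At time $t$, TADP maximizes $\hat G_t+b_t+v_tx$, where $\hat G_t=r^0_t+\mathcal P\hat V_{t+1}$. Let $E_t=|\hat G_t-G_t|$.

The first backup has error $\mathcal P\delta_\tau$. After a second backup, the error is at most $B\int|\mathcal P\delta_\tau|\,d\nu$ in every state. Further backups preserve this uniform bound. Therefore $\|E_t\|_2\le B\|\mathcal P\delta_\tau\|_2$.

Let $\Gamma_t(x,\theta)=V_t^*(x)-Q^*_t(x,\bar\pi_t(x))$. Then $0\le\Gamma_t\le2E_t$. Moreover, $\Gamma_t>0$ requires two distinct actions whose $Q^*_t$-values are within $2E_t$ of each other.

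Neither $G_t$ nor $\hat G_t$ depends on $b_t$. Conditionally on the other tilts, the design and the noise, such a pair exists with probability at most $|\mathcal A|^2E_t/\sigma$. Hence $\mathbb E\Gamma_t\le2|\mathcal A|^2\,\mathbb EE_t^2/\sigma$.

Finally, the loss of a policy is the expected sum of $\Gamma_t$ along its trajectory. The density bound gives $\mathcal L\le B\sum_t\|\Gamma_t\|_1$. ∎

From now on, $\hat F(\omega)$ denotes a Fourier coefficient on $\Theta$. Let $L$ be either convolution with $\kappa_J$ or the interpolation operator in (2). For continuous $F:\Theta\to\mathbb R$, both satisfy

$$\mathbb E_\zeta\int|LF-F|^2d\theta\lesssim\sum_\omega\min(1,|\omega|_\infty/J)^{2K}|\hat F(\omega)|^2. \tag{5}$$

For convolution this follows from Parseval's identity. For interpolation, $u$ is uniform for every $\theta$, so we may fix $u$ before integrating over $\theta$. The operator then has Fourier multiplier $\sum_j\ell_j(u)e^{2\pi\mathrm i\omega\cdot(j-u)/J}$. This multiplier is bounded, and polynomial reproduction makes it $1+O((|\omega|_\infty/J)^K)$.

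**Lemma 6 (Bias).** *If $J\eta\le1$, then $\|\mathcal P(LV^*_\tau-V^*_\tau)\|_2^2\lesssim J^{-2s}$.*

*Proof.* First let $F=\int wV^*_\tau\,d\nu$, with $w$ nonrandom and $|w|\le B$. For $1\le\lambda\le J$, average the squared bound of Theorem 1 over $h\in[1/\lambda,2/\lambda]$ and sum over directions. When $|\omega_l|\ge\lambda$, the average of $|e^{2\pi\mathrm i\omega_lh}-1|^{2K}$ is bounded below. Thus

$$\mathbb E\sum_{|\omega|_\infty\ge\lambda}|\hat F(\omega)|^2\lesssim\lambda^{-2s}. \tag{6}$$

Since $K>s$, a dyadic sum in (5) gives $\|LF-F\|_2^2\lesssim J^{-2s}$.

The weight $p_\theta$ also depends on the task. To handle this, fix $(x,a)$ and let

$$Z(\theta',\theta)=\int p_{\theta'}(y|x,a)\,(LV^*_\tau-V^*_\tau)_\theta(y)\,d\nu(y).$$

Apply the inequality $\sup|u|\le\int|u|+\int|u'|$ in each coordinate of $\theta'$. This yields

$$|Z(\theta,\theta)|\le\sum_{I\subseteq\{1,\dots,m\}}\int|\partial_IZ(\theta',\theta)|\,d\theta',$$

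where $\partial_I$ differentiates once in each $\theta'_l$ with $l\in I$. Each function $\partial_IZ(\theta',\cdot)$ equals $LF-F$ for the weight $w=\partial_Ip_{\theta'}(\cdot|x,a)$. Squaring and integrating proves the lemma. ∎

Lemmas 5 and 6 prove Theorem 2(b). For part (a), condition on the tilt and note that

$$(\mathcal P\bar V_\tau)(x,a,\theta)=\frac1n\sum_iY_i\,\kappa_J(\theta-\theta_i)\,[\Pi p_\theta(\cdot|x,a)](X_i).$$

Its variance is $\lesssim J^m/n$, because $\int\kappa_J^2=(2J+1)^m$ and $\|\Pi p\|_{L_2(\nu)}\le B$. Its mean is $\int(\Pi p)\,LV^*_\tau\,d\nu$. Since $L$ is an $L_2$ contraction, this mean differs from $\mathcal PLV^*_\tau$ by at most $\alpha V_{\max}$ in $\|\cdot\|_2$. Therefore

$$\|\mathcal P\delta_\tau\|_2^2\lesssim J^{-2s}+J^m/n+\alpha^2 .$$

The choice of $J$ and Lemma 5 complete the proof. ∎

## 4 Hard Task Families

We prove Theorem 3 with a family in which the first action decides whether the agent will collect a reward that lies beyond its lookahead.

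Let $\mathcal X$ consist of three disjoint congruent cubes $\mathcal X_*,\mathcal X_0,\mathcal X_1$, each with affine coordinates $y\in[-1,1]^d$. Let $\nu$ be uniform on their union, and let $\rho$ be uniform on $\mathcal X_*$. From $\mathcal X_*$, action $a\in\{0,1\}$ leads to a uniform state of $\mathcal X_a$. From $\mathcal X_a$, both actions lead to a uniform state of $\mathcal X_a$. The three normalized indicator functions give $\alpha=0$.

Set $r^0_1(y,1)=y_1$ on $\mathcal X_*$. The base reward at time $T$ on $\mathcal X_1$ is specified below, and all other base rewards vanish.

We condition on the event that every tilt entry lies in $[-\sigma_0,\sigma_0]$. Here $\sigma_0\in(0,\sigma]$ is small enough to ensure

$$\sum_t\sup_{x,a}|b_{t,a}+v_{t,a}\cdot x|\le1/100.$$

This event has positive probability, independent of $n$.

Let $U(\theta)$ be the mean of $V^*_{\theta,T}$ over $\mathcal X_1$. In both constructions below, $|U|\le1/4$. At time 1, the advantage of action 1 is $y_1+U(\theta)$ plus a tilt term, which is affine in $y$ and at most $1/50$ in absolute value. Under $\rho$, this advantage has density at least $1/3$ on $[-\frac12,\frac12]$.

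Actions after time 1 do not affect the transitions. TADP therefore computes the same advantage with $U$ replaced by

$$\tilde U(\theta)=\operatorname{mean}_{\mathcal X_1}\bar V_{\theta,H+1}-\operatorname{mean}_{\mathcal X_0}\bar V_{\theta,H+1}+\text{const},$$

where the constant depends only on the tilt. It chooses wrongly whenever the true advantage lies strictly between $0$ and $U-\tilde U$. Its loss on task $\theta$ is thus at least

$$\tfrac16\min\big\{(\tilde U(\theta)-U(\theta))^2,\ \tfrac14\big\}. \tag{7}$$

**Parts (a) and (b).** We use Assouad's method (Tsybakov 2009). Fix a nonzero smooth bump $0\le\varphi\le1$ supported in $(0,1)^m$. On $\mathcal X_1$, give both actions the final reward

$$\tfrac18J^{-s}\sum_{j\in\{0,\dots,J-1\}^m}\varepsilon_j\,\varphi(J\theta-j),$$

with independent uniform signs $\varepsilon_j$. This reward is Lipschitz uniformly in $J$. Its $K$-th differences are at most $CJ^{-s}\min(1,Jh)^K\le Ch^s$. Hence Assumption 2 holds.

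Reveal the tilt to the learner. For $\theta$ in cell $j$, the two values of $\varepsilon_j$ give values of $U(\theta)$ that differ by $2\beta$, where $\beta=J^{-s}\varphi(J\theta-j)/8$. Let $o_j$ be one minus the total variation distance between the corresponding laws of the data, averaged over the other signs and the tilt. By (7), the expected loss at $\theta$ is at least $o_j\beta^2/12$. Integrating over $\theta$, the loss averaged over the signs is at least

$$c\,J^{-2s}\cdot J^{-m}\sum_jo_j .$$

For (a), flipping one sign changes value labels only in that cell, and by at most $J^{-s}/4$. The Kullback–Leibler divergence is thus at most $nTJ^{-2s-m}/32$. Take $J=\lceil(nT)^{1/(2s+m)}\rceil$. Pinsker's inequality gives $o_j\ge7/8$.

For (b), take $J=\lceil(2n)^{1/m}\rceil$. A run that never queries cell $j$ is identical under both values of $\varepsilon_j$. Hence $\sum_jo_j\ge J^m-n\ge J^m/2$.

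In each case, some choice of signs attains the claimed bound. ∎

**Part (c).** Let $|\theta|$ denote distance from the origin on the torus. Choose a smooth $\Lambda$ that equals $\frac1{16}-|\theta|^2$ for $|\theta|\le\frac13$ and is at most $-\frac1{25}$ elsewhere. On $\mathcal X_1$, set

$$r^0_T(y,0)=0,\qquad r^0_T(y,1)=\Lambda(\theta-\theta_0)-|y|^2.$$

Write the final tilt of action 1 minus that of action 0 as $b'+v'\cdot y$. Then $|b'|+|v'|_1\le1/50$. Put $\varrho^2=\frac1{16}+b'+|v'|^2/4$. The random variable $\varrho$ has a density and lies in $[0.2,0.3]$. Completing the square gives

$$V^*_{\theta,T}(y)=\big(\varrho^2-|\theta-\theta_0|^2-|y-v'/2|^2\big)_++\text{a term independent of }\theta. \tag{8}$$

Let $F_\lambda(\theta)=(\varrho^2-|\theta|^2)_+^\lambda$. Integrating (8) over $y$ gives $U=c_dF_{1+d/2}(\cdot-\theta_0)+\text{const}$, with $c_d>0$.

The Fourier coefficients of $F_\lambda$ are classical (Stein and Weiss 1971, Chapter IV). For $\mu=m/2+\lambda$ and $\omega\ne0$,

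$$\hat F_\lambda(\omega)=\pi^{-\lambda}\Gamma(\lambda+1)\,(\varrho/|\omega|)^{\mu}\,\mathcal J_\mu(2\pi\varrho|\omega|).$$

Here the Bessel function satisfies $\mathcal J_\mu(z)=\sqrt{2/(\pi z)}\cos(z-\mu\pi/2-\pi/4)+O(z^{-3/2})$. Since $\varrho$ has a density, the Riemann–Lebesgue lemma gives

$$\mathbb E|\hat F_\lambda(\omega)|^2\ge c\,|\omega|^{-m-2\lambda-1}\quad\text{for all sufficiently large }|\omega|. \tag{9}$$

We now average over translations, as in Ismagilov (1968). Let $\Pi'$ be the orthogonal projection onto the span of $\mathcal S$ and the constants, and let $e_\omega(\theta)=e^{2\pi\mathrm i\omega\cdot\theta}$. Averaging over $\theta_0$ removes the cross terms, so

$$\mathbb E\big\|(I-\Pi')F_\lambda(\cdot-\theta_0)\big\|_{L_2(\Theta)}^2=\sum_\omega\mathbb E|\hat F_\lambda(\omega)|^2\big(1-\|\Pi'e_\omega\|_{L_2(\Theta)}^2\big).$$

We have $\sum_\omega\|\Pi'e_\omega\|^2\le n+1$. Keep $2(n+1)$ frequencies of size at most $Cn^{1/m}$ to which (9) applies. The sum is then at least $c\,n^{-(2\lambda+1)/m}$.

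For the loss, take $\lambda=1+d/2$. The function $\tilde U$ lies in the range of $\Pi'$ and is bounded in terms of $M$. Thus (7) is at least $c(\tilde U-U)^2$, and $\mathcal L\ge c\,n^{-(d+3)/m}$.

For the regression error, fix $y'=y-v'/2$ with $|y'|\le1/10$ in (8). Apply the same bound with $\lambda=1$ and radius $(\varrho^2-|y'|^2)^{1/2}$. The constants in (9) can be chosen uniformly on a set of such $y'$ of positive measure. Integrating over this set gives $c\,n^{-3/m}$. ∎

Finally, (9) with $\lambda=1+d/2$ shows that the Fourier tail in (6) is attained by a $C^\infty$ family. For integer $d\ge1$, the exponent $(d+3)/2$ in Theorem 1 therefore cannot be increased.
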